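# MIXTURE REPRESENTATIONS OF AFFINE SET-VALUED MAPPINGS: SHARP RATIOS AND UNIVERSALITY IN DIMENSION THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a continuous affine mapping from a compact convex set $X$ to the nonempty compact convex subsets of $\mathbb R^n$. We ask on how large a homothetic copy of $X$ the mapping $K$ must be a mixture, that is, a uniform limit of sums of fixed sets with nonnegative affine coefficients. For $n=2$ the ratio $1/3$ is always available, whatever the dimension of $X$, and no larger constant works for all $X$. For $n\ge3$ and $1\le\dim X<\infty$ the best ratio is $1/t(X)$, where $-t(X)$ is the least trace of an affine self-map of $X$. Its optimality rests on a universality theorem: every metrizable compact convex set is affinely homeomorphic to a closed face of the set of normalized compact convex subsets of $\mathbb R^3$.

*Mathematics Subject Classification*: 26E25, 49J53, 52A07, 52A20.

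*Key words and phrases*: Affine set-valued mapping, Constraint mapping, Minkowski summand, Universality.

## 1. Introduction

Throughout, $X$ is a nonempty compact convex subset of a real Hausdorff locally convex space. We write $\operatorname{Aff}(X)$ for the space of continuous affine real functions on $X$, and $\operatorname{Aff}_+(X)$ for the cone of nonnegative ones. The family $\mathcal K^n$ of nonempty compact convex subsets of $\mathbb R^n$ carries Minkowski addition and the Hausdorff metric. A mapping $K:X\to\mathcal K^n$ is *affine* if

$$K(\mu x_1+(1-\mu)x_2)=\mu K(x_1)+(1-\mu)K(x_2)\quad\text{for all }x_1,x_2\in X,\ \mu\in[0,1].$$

The simplest examples are the *finite mixtures*

$$K(x)=f_1(x)A_1+\dots+f_N(x)A_N,\qquad f_j\in\operatorname{Aff}_+(X),\ A_j\in\mathcal K^n.$$

A uniform limit of finite mixtures is called a *mixture*.

Kimura and Yao [9, Section 5] assume that the constraint mapping is affine in their study of lower semicontinuity for parametric quasi vector equilibrium problems. The constraints in their examples are combinations of two fixed intervals with affine coefficients. Finite mixtures are convenient constraints, because the moving set $K(x)$ is parametrized by the fixed set $A_1\times\dots\times A_N$. We ask how much more general an affine mapping can be.

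For $\tau\in[0,1]$ and $x_0\in X$, put

$$K_{\tau,x_0}(x)=K(\tau x+(1-\tau)x_0).$$

This is the restriction of $K$ to a homothetic copy of $X$ of ratio $\tau$. Let $\tau_n(X)$ be the supremum of those $\tau$ such that, for every continuous affine $K:X\to\mathcal K^n$, some $K_{\tau,x_0}$ is a mixture. For $1\le\dim X<\infty$, let

$$t(X)=\max\{-\operatorname{tr}T:\ T:X\to X\text{ affine}\},$$

where $\operatorname{tr}T$ is the trace of the linear part of $T$. It is immediate that $\tau_1(X)=1$. We prove the following.

(i) $\tau_2(X)\ge1/3$ for every $X$, with equality for all cubes of dimension at least three. If $X=-X$ and $x_0=0$ is prescribed, the best constant independent of $X$ is $1/5$ (Theorems 3.2 and 4.1).

(ii) If $n\ge3$ and $1\le\dim X<\infty$, then $\tau_n(X)=1/t(X)$. If $n\ge3$ and $X$ is metrizable, centrally symmetric and infinite-dimensional, then $\tau_n(X)=0$ (Theorems 6.1 and 6.2).

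(iii) Every metrizable $X$ admits an injective continuous affine mapping $J:X\to\mathcal K^3$, of constant mean width, such that every Minkowski summand of a value of $J$ is a translate of a nonnegative multiple of a value of $J$ (Theorem 5.1).

We do not determine $\tau_2(X)$ for each individual $X$.

Affine set-valued mappings have been represented through their affine selections in [5]. Minkowski-linear families of polytopes appear in [6, 8], and the cone of summands of a polytope is described in [10, 11, 14]. The qualitative fact that non-mixtures exist on every finite-dimensional $X$ other than a simplex follows quickly from the theorem of Aubrun, Lami, Palazuelos and Plávala [2]; see Corollary 4.1. To our knowledge, (i)–(iii) are new.

Several tools are borrowed. Lemma 3.1 is a form of Domansky's decomposition of centered planar distributions [3]. Traces of affine maps are used as obstructions to related decompositions by Jenčová [7]. The rigidity of triangular faces under Minkowski decomposition is classical [14], and the encoding of a system by three-term relations follows the pattern of Mnëv's universality theorem [12].

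## 2. Preliminaries

We use the following facts from [13]. For $A\in\mathcal K^n$, let $h_A$ be its support function and $F(A,u)$ its face with outer normal $u$. Both are additive in $A$. The directional derivative of $h_A$ at $u$ is the support function of $F(A,u)$. In particular, $h_A$ is differentiable at $u$ if and only if $F(A,u)$ is a point. If $A+B=M$ in $\mathcal K^n$, then $A$ is called a *summand* of $M$. In that case $h_A$ is linear on every convex cone on which $h_M$ is linear.

The Steiner point $s(A)\in A$ and the mean width $w(A)$ are additive, positively homogeneous and Lipschitz. Put

$$\mathcal K_0^n=\{A\in\mathcal K^n:s(A)=0\},\qquad \mathcal B^n=\{A\in\mathcal K^n_0:w(A)=1\}.$$

The set $\mathcal B^n$ is compact and convex. Integrals of sets are defined through support functions.

Every single-valued continuous affine map is a finite mixture of points. Hence subtracting $s(K(x))$ from $K(x)$ does not affect whether $K$ is a mixture or a finite mixture. An interval-valued $K$ has the form $\{g(x)\}+f(x)[0,1]$, so $\tau_1(X)=1$. Orthogonal projections preserve mixtures, so $\tau_{n+1}(X)\le\tau_n(X)$.

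**Definition 2.1.** (Hereditary cone). A nonempty closed set $\mathcal F\subset\mathcal K_0^n$ is a *hereditary cone* if it is stable under sums and nonnegative multiples and contains every summand in $\mathcal K_0^n$ of each of its members.

**Example 1.** Let $v_1,\dots,v_N\in\mathbb R^2$ be pairwise linearly independent, and put

$$L=\Big\{a\in\mathbb R^N:\sum_i a_iv_i=0\Big\},\qquad C=L\cap\mathbb R^N_+.$$

For $a\in C$, let $P(a)\in\mathcal K_0^2$ be the polygon whose counterclockwise edge vectors are the $a_iv_i$. The length measure of a planar convex set is additive and weakly continuous, and it determines the set up to translation. Therefore $P$ is an isomorphism of $C$ onto a hereditary cone.

**Lemma 2.1.** *Let $X$ be finite-dimensional, $z$ a relative interior point of $X$, and $D=\{f\in\operatorname{Aff}_+(X):f(z)=1\}$. Let $K$ be a mixture with values in a hereditary cone $\mathcal F$. Then there is a finite positive measure $\nu$ on $D\times(\mathcal F\cap\mathcal B^n)$ such that*

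$$K(x)=\int f(x)B\,d\nu(f,B)\quad\text{for all }x\in X. \tag{1}$$

*If $\mathcal F$ is finite-dimensional, then $K$ is a finite mixture of members of $\mathcal F$.*

*Proof.* Take finite mixtures $K_k\to K$ and subtract their Steiner points. Each $K_k$ then has the form (1) with a measure $\nu_k$ on the compact set $D\times\mathcal B^n$. The total masses $w(K_k(z))$ are bounded, so a weak limit point $\nu$ satisfies (1).

Let $(f_0,B_0)$ lie in the support of $\nu$, and let $U$ be the set of $(f,B)$ with $B$ within distance $\varepsilon$ of $B_0$. The set $\int_UB\,d\nu$ is a summand of $K(z)$. Thus $\nu(U)^{-1}\int_UB\,d\nu$ belongs to $\mathcal F$, and it is within $\varepsilon$ of $B_0$. Since $\mathcal F$ is closed, $B_0\in\mathcal F$. The last assertion follows from Carathéodory's theorem. ∎

**Lemma 2.2.** *Let $X$ be metrizable. There are a countable set $V\subset\operatorname{Aff}(X)$ and a countable set $\mathcal R$ of valid relations*

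$$g=\alpha f+\beta f'\qquad(f,f',g\in V,\ \alpha,\beta>0)$$

*with the following properties:*

(i) *$V$ separates the points of $X$;*

(ii) *each $f\in V$ occurs in a relation and satisfies $0\le f\le1$ and $1-f\in V$;*

(iii) *if numbers $t_f\ge0$ satisfy $t_g=\alpha t_f+\beta t_{f'}$ for every relation, then there are $\lambda\ge0$ and $x'\in X$ with $t_f=\lambda f(x')$ for all $f\in V$.*

*If $X$ is a polytope, $V$ and $\mathcal R$ can be taken finite.*

*Proof.* Every positive linear functional on $\operatorname{Aff}(X)$ is a nonnegative multiple of a point evaluation [1]. So for (iii) it is enough to extend $(t_f)$ to such a functional.

Let $E$ be a countable dense $\mathbb Q$-subspace of $\operatorname{Aff}(X)$ containing $1$. Take $V=\{f\in E:0\le f\le1\}$, together with all valid relations $g=f+f'$ in $V$. Then (i) and (ii) hold. A solution $(t_f)$ satisfies $t_f=Nt_{f/N}$. Hence $\Lambda(f)=Nt_{f/N}$, with $N$ a large integer, is well defined, nonnegative and additive on the nonnegative elements of $E$. It extends additively to $E$, with $|\Lambda(f)|\le t_1\|f\|_\infty$, and then by continuity to $\operatorname{Aff}(X)$.

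For a polytope, begin with a finite set $V_0\ni1$ of functions $0\le f\le1$ that generates the cone $\operatorname{Aff}_+(X)$. Take a basis of the linear dependencies among the elements of $V_0$. Write each dependency as an equality of two positive combinations, scaled to be at most $1$. Adjoin all partial sums of both sides, starting from $0$. Use the relation $0=0+0$ and the relations that produce each partial sum from the preceding one. Finally, adjoin the functions $1-f$ and the relations $1=f+(1-f)$.

A nonnegative solution respects all the dependencies, so on $V_0$ it is given by a positive linear functional. The relations force it to agree with that functional on the rest of $V$. ∎

**Proposition 2.1.** *Let $\dim X=m$, where $1\le m<\infty$. Then $1\le t(X)\le m$, and $t(X)=m$ if and only if $X$ is centrally symmetric.*

*Proof.* The affine self-maps of $X$ form a compact set, so the maximum exists. Let $f\in\operatorname{Aff}(X)$ have minimum $0$ at $x^-$ and maximum $1$ at $x^+$. The self-map $x\mapsto x^++f(x)(x^--x^+)$ has trace $-1$.

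The linear part of any affine self-map has bounded powers. Its trace is therefore at least $-m$, with equality only if it is $-I$. A self-map with linear part $-I$ exists exactly when $X$ is centrally symmetric. ∎

## 3. Existence of Mixture Representations

We begin with a bound that does not depend on the dimension of the values.

**Theorem 3.1.** *Let $1\le\dim X<\infty$ and $\tau=1/t(X)$. There are $x_0,y_1,\dots,y_N\in X$ and $f_1,\dots,f_N\in\operatorname{Aff}_+(X)$ such that*

$$\sum_jf_j(x)=1,\qquad \tau x+(1-\tau)x_0=\sum_jf_j(x)y_j\quad\text{for all }x\in X. \tag{2}$$

*Consequently $K_{\tau,x_0}(x)=\sum_jf_j(x)K(y_j)$ for every affine $K:X\to\mathcal K^n$.*

*Proof.* Assume that $X\subset\mathbb R^m$ has nonempty interior. Write $\hat x=(x,1)$, let $e$ be the last coordinate on $\mathbb R^{m+1}$, and let $\hat X$ be the cone generated by the points $\hat x$. We regard affine functions on $X$ as linear functionals on $\mathbb R^{m+1}$.

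Let $\Sigma$ be the convex cone generated by the operators $f(\cdot)\hat y$, where $f\in\operatorname{Aff}_+(X)$ and $y\in X$. It is closed. Indeed, with $z$ and $D$ as in Lemma 2.1, the generators with $f\in D$ form a compact set on which the functional $S\mapsto e(S\hat z)$ equals $1$. Formula (2) says that $\Sigma$ meets the compact convex set

$$\{\tau I+(1-\tau)e(\cdot)\hat x_0:\ x_0\in X\}.$$

Suppose that it does not. Separation by a functional $S\mapsto\operatorname{tr}(MS)$ gives an operator $M\ne0$ with $M\hat X\subset\hat X$ and

$$\tau\operatorname{tr}M+(1-\tau)e(M\hat x)<0\quad\text{for all }x\in X. \tag{3}$$

Normalize $M$ so that $\max_xe(M\hat x)=1$, attained at $y$, and put

$$M'=M+(e-e\circ M)(\cdot)\,\hat y.$$

Then $M'\hat X\subset\hat X$, $e\circ M'=e$ and $\operatorname{tr}M'=\operatorname{tr}M$. Thus $M'$ induces an affine map $T:X\to X$ with $\operatorname{tr}M=1+\operatorname{tr}T$. At $x=y$, inequality (3) reads $1+\tau\operatorname{tr}T<0$. This contradicts the definition of $t(X)$. ∎

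For planar values we can remove all dependence on $X$, by differentiating a polynomial identity.

Use the notation of Example 1, and let $\mathcal T$ be the set of triples $\sigma=\{i,j,k\}$ with $0\in\operatorname{co}\{v_i,v_j,v_k\}$. For such a triple, let $d^\sigma\in C$ have the entries

$$|\det(v_j,v_k)|,\quad|\det(v_k,v_i)|,\quad|\det(v_i,v_j)|$$

in positions $i,j,k$, and zeros elsewhere.

**Lemma 3.1.** (See also [3]). *There is a quadratic form $q$ on $\mathbb R^N$ with nonnegative coefficients such that $q>0$ on $C\setminus\{0\}$ and*

$$q(a)\,a=\sum_{\sigma=\{i,j,k\}\in\mathcal T}a_ia_ja_k\,d^\sigma\quad\text{for all }a\in L. \tag{4}$$

*Proof.* For a vector $u$ lying on none of the rays $\mathbb R_+v_j$, put

$$q_u(a)=\sum_{\{j,k\}:\ u\in\mathbb R_+v_j+\mathbb R_+v_k}|\det(v_j,v_k)|\,a_ja_k.$$

When $u$ crosses $\mathbb R_+v_j$ counterclockwise, the pairs $\{j,k\}$ with $\det(v_j,v_k)>0$ enter the sum and those with $\det(v_j,v_k)<0$ leave it. The change is $a_j\det(v_j,\sum_ka_kv_k)$, which vanishes on $L$. So all the forms $q_u$ agree on $L$. Let $q$ be one of them.

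The $i$th entry of the right side of (4) is $a_iq_{-v_i}(a)$, which proves (4). If $a\in C\setminus\{0\}$, Carathéodory's theorem gives a triple of $\mathcal T$ in the support of $a$. Then (4) shows that $q(a)>0$. ∎

**Theorem 3.2.** *Let $K:X\to\mathcal K^2$ be continuous and affine. Then:*

(i) *there is $x_0\in X$ such that $K_{1/3,x_0}$ is a mixture;*

(ii) *if $X=-X$, then $K_{1/5,0}$ is a mixture.*

*Proof.* First suppose that $K(x)=P(a(x))$, where $a:X\to C$ is continuous, affine and not identically zero. Denote the symmetric bilinear form of $q$ by $q(\cdot,\cdot)$.

In case (i), let $x_0$ maximize $q(a(x))$ and put $\kappa=1$. In case (ii), put $x_0=0$ and $\kappa=2$. Let $b=a(x_0)$. In both cases $b\ne0$, so $q(b)>0$. We claim that

$$q(a(x),b)\le\kappa\,q(b)\quad\text{for all }x\in X. \tag{5}$$

In case (i), this is the first-order condition at the maximum. In case (ii), it holds because $2b-a(x)=a(-x)\ge0$ and $q$ has nonnegative coefficients.

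Differentiating (4) at $b$ in a direction $a\in L$ gives

$$q(b)\,a+2q(a,b)\,b=\sum_{\sigma\in\mathcal T} m_\sigma(a)\,d^\sigma,\qquad m_\sigma(a)=a_ib_jb_k+b_ia_jb_k+b_ib_ja_k.$$

Therefore

$$q(b)\big(a(x)+2\kappa b\big)=\sum_{\sigma\in\mathcal T} m_\sigma(a(x))\,d^\sigma+2\big(\kappa q(b)-q(a(x),b)\big)\,b.$$

By (5), all the coefficients on the right belong to $\operatorname{Aff}_+(X)$. Applying $P$, we find that $K(\cdot)+2\kappa K(x_0)$ is a finite mixture. This conclusion is trivial if $a\equiv0$.

Now let $K$ be arbitrary. For odd $N\ge3$, let $K^N(x)$ be the polygon circumscribed about $K(x)$ whose outer normals are the $N$th roots of unity. Its support function agrees with $h_{K(x)}$ at these normals and is linear between consecutive ones. Hence $K^N$ is continuous and affine, and $K^N\to K$ uniformly.

Since $N$ is odd, the edge directions are pairwise independent. After subtracting Steiner points, the first part gives $x_N\in X$ such that $K^N(\cdot)+2\kappa K^N(x_N)$ is a finite mixture, with $x_N=0$ in case (ii). Along a subnet, $x_N\to x_0$. It follows that

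$$K(\cdot)+2\kappa K(x_0)=(1+2\kappa)\,K_{1/(1+2\kappa),\,x_0}$$

is a mixture. ∎

## 4. Optimality for Planar Values

**Theorem 4.1.** *The constants in Theorem 3.2 are best possible. More precisely:*

(i) *$\tau_2([-1,1]^m)=1/3$ for every $m\ge3$;*

(ii) *for every $\tau\in(1/5,1]$ there are a polytope $X=-X$ and a continuous affine $K:X\to\mathcal K^2$ such that $K_{\tau,0}$ is not a mixture.*

*Proof.* Let $u_1,u_2,u_3$ be the cube roots of unity, with indices taken modulo $3$. Choose distinct $c_1,\dots,c_k\in[-1,1]$ with sum zero. For small $\varepsilon>0$, apply Example 1 to the $3k$ vectors

$$v_{ij}=u_i+\varepsilon c_ju_{i+1}.$$

For $a=(a_{ij})$, put $s_i=\sum_ja_{ij}$ and $y_i=\sum_jc_ja_{ij}$. Then $a\in L$ if and only if $s_i+\varepsilon y_{i-1}$ is independent of $i$. Denote this common value by $r(a)$. For $a\in C$ we have $|y_i|\le s_i$, and so

$$(1-\varepsilon)\max_is_i\le r(a). \tag{6}$$

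Suppose that $X=-X$ is finite-dimensional and that $x\mapsto P(a(x))$ is a mixture. By Lemma 2.1 there is a finite representation

$$a(x)=\sum_l\big(p_l+\ell_l(x)\big)d_l,\qquad d_l\in C,\quad r(d_l)=1, \tag{7}$$

where $\ell_l$ is linear and $|\ell_l|\le p_l$ on $X$.

(i) Take $k=2$ and $c_j=\pm1$. Then $(y,r)\in\mathbb R^3\times\mathbb R$ are linear coordinates on $L$, and $C$ is given by $|y_i|\le r-\varepsilon y_{i-1}$. For $x\in[-1,1]^m$, let $K(x)$ be the polygon with coordinates $y=(x_1,x_2,x_3)$ and $r=1+\varepsilon$.

If $K_{\tau,x_0}$ is a mixture, then (7) gives

$$\sum_lp_l=1+\varepsilon,\qquad \tau\,(x_1,x_2,x_3)=\sum_l\ell_l(x)\,y(d_l).$$

By (6), $\|y(d_l)\|_\infty\le1/(1-\varepsilon)$. Taking traces on $\mathbb R^3\subset\mathbb R^m$, we obtain

$$3\tau=\sum_l\ell_l(y(d_l))\le\frac{1+\varepsilon}{1-\varepsilon}.$$

Now let $\varepsilon\to0$ and use Theorem 3.2.

(ii) The vector $\mathbf 1$ with all entries $1$ lies in $L$, and $r(\mathbf 1)=k$. Let

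$$X=\{x\in L:\|x\|_\infty\le1\},\qquad K(x)=P(\mathbf 1+x).$$

If $K_{\tau,0}$ is a mixture, then (7) gives $\sum_lp_l=k$ and $\tau x=\sum_l\ell_l(x)d_l$ on $L$. Define $G:L\to L$ by $Ga=2(1-\varepsilon)a-r(a)\mathbf 1$. By (6), $Gd_l\in X$. Since $\dim L=3k-2$,

$$\tau\big(2(1-\varepsilon)(3k-2)-k\big)=\tau\operatorname{tr}G=\sum_l\ell_l(Gd_l)\le k.$$

For $\tau>1/5$, this fails when $k$ is large and $\varepsilon$ is small. ∎

**Corollary 4.1.** *Let $\dim X<\infty$ and $n\ge2$. Every continuous affine $K:X\to\mathcal K^n$ is a mixture if and only if $X$ is a simplex.*

*Proof.* On a simplex, use barycentric coordinates.

For the converse we use [2, Corollary 1]. It states that, between two finite-dimensional closed, pointed, solid convex cones neither of which is simplicial, there is a positive linear map that is not a sum of positive maps of rank one. For small $\varepsilon$, the cone $C$ in the proof of Theorem 4.1(i) has dimension four and six facets, so it is not simplicial. If $X$ is not a simplex, take such a map $a$ from the cone over $X$ to $C$. By Lemma 2.1, $P\circ a$ is not a mixture. ∎

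## 5. Universality of Three-Dimensional Values

**Theorem 5.1.** *Let $X$ be metrizable. There is a continuous affine mapping $J:X\to\mathcal B^3$ such that:*

(i) *$J$ is injective;*

(ii) *for each $x\in X$, every summand of $J(x)$ is a translate of $\lambda J(x')$ for some $\lambda\ge0$ and $x'\in X$.*

*Thus $J$ is an affine homeomorphism of $X$ onto a closed face of $\mathcal B^3$, and $\{\lambda J(x):\lambda\ge0,\ x\in X\}$ is a hereditary cone. If $X$ is a polytope, the values of $J$ can be taken to be polytopes.*

*Proof.* Take $V$ and $\mathcal R$ from Lemma 2.2. We shall add together one segment for each $f\in V$ and one trapezoid for each relation. Low pyramids, erected on certain parallelogram faces of the sum, will then force the edge lengths of every summand to satisfy the relations.

Let $S$ be the unit sphere of $\mathbb R^3$, with equator $\{u\in S:u_3=0\}$.

*Step 1. The pieces.* To each $f\in V$ we assign a segment $[0,p_f]$, with $p_f\neq0$, and the great circle $W_f=S\cap p_f^\perp$.

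To each relation $\rho$ we assign independent vectors $q_\rho,r_\rho$ and the trapezoids

$$R_\rho(a,b)=a[0,q_\rho]+b\operatorname{co}\{0,q_\rho,r_\rho\},\qquad a,b\ge0.$$

The short base, the long base and the two legs are given by the vectors $aq_\rho$, $(a+b)q_\rho$, $br_\rho$ and $b(r_\rho-q_\rho)$. The edge vectors of a polygon sum to zero, so every summand of $R_\rho(a,b)$ is a translate of some $R_\rho(a',b')$.

The outer normals of the four edges form four open half circles with common endpoints $\pm n_\rho$. They lie on the three great circles orthogonal to $q_\rho$, $r_\rho$ and $r_\rho-q_\rho$.

By a *circle* we shall mean one of these great circles or one of the $W_f$. By a *wire* we mean one of the four half circles of a relation or one of the $W_f$. Each wire thus corresponds to one edge of one piece.

A relation $\rho$ of the form $g=\alpha f+\beta f'$ has three *ties*. These are the points where

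- the wire of the short base meets $W_f$;
- the wire of the leg parallel to $r_\rho$ meets $W_{f'}$;
- the wire of the long base meets $W_g$.

For a tie $z$, let $f_z$ denote $f$, $f'$ or $g$, respectively.

We choose the vectors so that the following conditions hold.

(a) Every compact subset of $S$ that misses the equator meets only finitely many circles.

(b) The circles and the equator are distinct, and no three of them have a common point, except that the three circles of a relation $\rho$ meet at $\pm n_\rho$.

(c) The ties $z$ are the centers of pairwise disjoint closed caps $U_z$. Each $U_z$ misses the equator and meets only the two circles through $z$.

To do this, list the pieces so that each relation comes after the functions occurring in it, and proceed by induction. At stage $k$, the caps already chosen miss some band around the equator of width less than $1/k$. The new circles lie in this band if $p_f$ is close to $e_3$, or if $(q_\rho,r_\rho)$ is close to $(e_3,2e_3)$. Condition (b) at this stage excludes only the zeros of finitely many nonzero polynomials, so it can be met. We then choose small caps around the new ties, if there are any.

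Positive rescaling of $p_f$, or of a pair $(q_\rho,r_\rho)$, does not affect (a)–(c).

*Step 2. The mapping.* Scale the vectors so that

$$\sum_f|p_f|+\sum_\rho(\alpha+\beta)\big(|q_\rho|+|r_\rho|\big)<\infty.$$

Here and below, $\alpha,\beta,f,f'$ in a term indexed by $\rho$ are the data of $\rho$. Then

$$Z(x)=\sum_{f\in V}f(x)[0,p_f]+\sum_{\rho\in\mathcal R}R_\rho\big(\alpha f(x),\beta f'(x)\big)$$

defines a continuous affine mapping. Each face $F(Z(x),u)$ is the sum of the corresponding faces of the pieces.

For a tie $z$ of $\rho$, put $\xi_z=p_{f_z}/2$. Let $\eta_z$ be $\alpha q_\rho/2$, $\beta r_\rho/2$ or $q_\rho/2$ for the three kinds of ties, respectively. The vectors $\xi_z,\eta_z$ are independent and orthogonal to $z$. Put

$$\varphi_z(u)=|\langle\xi_z,u\rangle|+|\langle\eta_z,u\rangle|.$$

By (c), on the convex cone $\hat U_z$ generated by $U_z$ we have

$$h_{Z(x)}=\text{linear function}+f_z(x)\varphi_z. \tag{8}$$

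For the long base, this uses the validity of the relation $g=\alpha f+\beta f'$.

Choose a summable family of numbers $\delta_z>0$ so small that the quadrilateral cone

$$C_z=\{u:\varphi_z(u)\le\delta_z\langle z,u\rangle\}$$

lies, apart from its apex, in the interior of $\hat U_z$. Put

$$\psi_z(u)=\max\{\delta_z\langle z,u\rangle-\varphi_z(u),0\},\qquad H_x=h_{Z(x)}+\sum_zf_z(x)\psi_z.$$

The function $\psi_z$ vanishes outside $C_z$, and $\varphi_z+\psi_z=\max\{\varphi_z,\delta_z\langle z,\cdot\rangle\}$ is convex. By (8), every partial sum of $H_x$ is locally convex off the origin, and hence sublinear. The series converges uniformly on $X\times S$. Thus $H_x$ is the support function of a set $J(x)$, and $J$ is continuous and affine. If $V$ and $\mathcal R$ are finite, then $H_x$ is piecewise linear and $J(x)$ is a polytope.

At a point where $W_f$ meets the equator, the face of $J(x)$ is a segment of length $f(x)|p_f|$. Since $V$ separates points, $J(x)$ determines $x$, even if $J(x)$ is known only up to translation.

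*Step 3. Normalization.* We have

$$w(J(x))=\sum_{f\in V}(\gamma_f^1+\gamma^2_f+\gamma^3_f)f(x),$$

where the three summable nonnegative families come from the trapezoids, the segments and the functions $\psi_z$, respectively. We make the choices of Step 2 in the following order.

First fix the trapezoids. Next choose the lengths $|p_f|$ so that $\gamma_f^2=\gamma^1_{1-f}+\varepsilon_f$, where $\varepsilon_f=\varepsilon_{1-f}>0$ is a summable family. Finally, each $f$ equals $f_z$ for at least one tie $z$. By decreasing the corresponding $\delta_z$, we can give $\gamma_f^3$ any sufficiently small positive value. So we can arrange that $\gamma^3_f=\gamma^3_{1-f}$.

Now $f$ and $1-f$ have the same total coefficient, and $w(J(x))$ is a positive constant. Dividing by this constant and subtracting Steiner points gives an injective mapping into $\mathcal B^3$. These two operations do not affect (ii), so we prove (ii) for the unnormalized mapping.

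*Step 4. Removal of the pyramids.* Let $A+B=J(x)$, and fix a tie $z$. Use the linear coordinates

$$\xi=\langle\xi_z,u\rangle,\qquad \eta=\langle\eta_z,u\rangle,\qquad\zeta=\delta_z\langle z,u\rangle.$$

The function $H_x$, and therefore $h_A$, is linear on $C_z$. Both are also linear on each of the four convex parts of $\hat U_z\cap\{|\xi|+|\eta|\ge\zeta\}$ on which $\xi$ and $\eta$ have fixed signs.

Subtract a linear function from $h_A$ so that the result vanishes on $C_z$. On each of the four parts it is then a multiple of $|\xi|+|\eta|-\zeta$. Continuity across $\xi=0$ and $\eta=0$ forces the four multipliers to have a common value $c_z$. Hence

$$h_A=\text{linear function}+c_z(\varphi_z+\psi_z)\quad\text{on }\hat U_z.$$

The same holds for $h_B$, with $f_z(x)-c_z$ in place of $c_z$. By convexity, $0\le c_z\le f_z(x)$.

As in Step 2, the functions

$$h_A-\sum_zc_z\psi_z\qquad\text{and}\qquad h_B-\sum_z(f_z(x)-c_z)\psi_z$$

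are support functions of sets $A'$ and $B'$. They satisfy $A'+B'=Z(x)$ and

$$h_{A'}=\text{linear function}+c_z\varphi_z\quad\text{on }\hat U_z. \tag{9}$$

*Step 5. Edge lengths are constant along wires.* Call a point of $S$ *ordinary* if it lies on exactly one circle. By (b), the points where a wire meets the equator are ordinary.

Fix a wire $W$. For ordinary $u\in W$, the face $F(Z(x),u)$ is a translate of the edge corresponding to $W$. Hence $F(A',u)$ and $F(B',u)$ are segments parallel to that edge, possibly degenerate. Their lengths $\theta(u)$ and $\theta'(u)$ have a constant sum. Face mappings have closed graph, so both lengths are upper semicontinuous. Consequently both are continuous on the set of ordinary points of $W$.

Off the equator, the circles form a locally finite arrangement, and $h_{A'}$ is linear on the cone over each cell. So $\theta$ is locally constant at the ordinary points there.

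At a point of $W$ that is not ordinary, exactly two circles cross. A continuous function that is linear on each of the four wedges cut out by two planes $\xi=0$ and $\eta=0$ has the form

$$\text{linear function}+c|\xi|+c'|\eta|.$$

Thus $\theta$ has the same value on both sides of the crossing.

It follows that $\theta$ is constant on the ordinary points of each component of $W$ minus the equator. By continuity at the equator, $\theta$ has a single value $\theta_W$ along $W$.

*Step 6. Identification of the summand.* Define $t_f\ge0$ by $\theta_{W_f}=t_f|p_f|$.

For a relation $\rho$, the face $F(Z(x),n_\rho)$ is a translate of its trapezoid, by (b). So $F(A',n_\rho)$ is a translate of some $R_\rho(a_\rho,b_\rho)$. Near $n_\rho$, the piecewise linear function $h_{A'}$ coincides with the support function of this face. The numbers $\theta_W$ for the four wires of $\rho$ are therefore the edge lengths of $R_\rho(a_\rho,b_\rho)$.

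By (9), the two wires through a tie $z$ carry the lengths $2c_z|\xi_z|$ and $2c_z|\eta_z|$. The first of these gives $c_z=t_{f_z}$. The second, applied to the three ties of $\rho$, gives

$$a_\rho=\alpha t_f,\qquad b_\rho=\beta t_{f'},\qquad a_\rho+b_\rho=t_g.$$

By Lemma 2.2, there are $\lambda\ge0$ and $x'\in X$ with $t_f=\lambda f(x')$ for all $f\in V$.

The sets $A'$ and $\lambda Z(x')$ now have the same edge length on every wire. At ordinary points outside the wires, both have one-point faces. Hence the gradient of $h_{A'}-\lambda h_{Z(x')}$ has no jump between adjacent cells. This function is therefore linear on each of the half-spaces $u_3>0$ and $u_3<0$.

There are only countably many circles, so some point of the equator lies on none of them. At that point both faces are singletons, and the function is differentiable. Thus the two linear functions agree, and $A'$ is a translate of $\lambda Z(x')$.

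Finally, $c_z=\lambda f_z(x')$ for every tie $z$. Hence $h_A=h_{A'}+\sum_zc_z\psi_z$ differs from $\lambda H_{x'}$ by a linear function. This proves (ii). ∎

**Corollary 5.1.** *Every closed pointed convex cone of finite dimension is isomorphic to the cone generated by the summands, modulo translations, of one compact convex subset of $\mathbb R^3$. If the cone is polyhedral, this subset can be taken to be a polytope.*

*Proof.* For the zero cone, take a point. Otherwise let $X$ be a compact base of the cone and $z$ a relative interior point of $X$. For each $x\in X$, some positive multiple of $J(x)$ is a summand of $J(z)$. By Theorem 5.1, the set $J(z)$ has the required property. ∎

## 6. Optimality in Dimension Three and Higher

We now combine Sections 3 and 5.

**Theorem 6.1.** *Let $n\ge3$ and $\dim X=m$, where $1\le m<\infty$. Then*

$$\tau_n(X)=\frac1{t(X)}.$$

*Moreover:*

(i) *for the mapping $J$ of Theorem 5.1, no $J_{\tau,x_0}$ with $\tau>1/t(X)$ is a mixture;*

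(ii) *$\tau_n(X)\ge1/m$, with equality if and only if $X$ is centrally symmetric;*

(iii) *$\tau_n(X)=1$ if and only if $X$ is a simplex.*

*Proof.* Suppose that $J_{\tau,x_0}$ is a mixture. By Theorem 5.1 and Lemma 2.1, there are finitely many $f_j\in\operatorname{Aff}_+(X)$ and $y_j\in X$ with

$$J(\tau x+(1-\tau)x_0)=\sum_jf_j(x)J(y_j).$$

Taking mean widths gives $\sum_jf_j=1$. Since $J$ is affine and injective, (2) holds for this $\tau$.

Let $T:X\to X$ be affine. Applying $T$ to (2), we get

$$\big(\tau Tx+(1-\tau)Tx_0,\ 1\big)=\sum_jf_j(x)\,(Ty_j,1).$$

Regard both sides as linear operators on $\mathbb R^{m+1}$, evaluated at $(x,1)$, and take traces. This gives

$$1+\tau\operatorname{tr}T=\sum_jf_j(Ty_j)\ge0.$$

Hence $\tau\le1/t(X)$, which is (i). Together with Theorem 3.1, this proves the formula. Statement (ii) follows from Proposition 2.1.

If $X$ is a simplex, then $\tau_n(X)=1$. Conversely, if $t(X)=1$, then (2) holds with $\tau=1$, and we may assume that the $y_j$ are distinct. Every extreme point $x$ of $X$ then equals some $y_j$, with $f_j(x)=1$ and $f_i(x)=0$ for $i\ne j$. The extreme points are therefore affinely independent, which proves (iii). ∎

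**Theorem 6.2.** *Let $X=-X$ be metrizable and infinite-dimensional, and let $J$ be as in Theorem 5.1. Then $J_{\tau,x_0}$ is not a mixture for any $\tau\in(0,1]$ and any $x_0\in X$. In particular, $\tau_n(X)=0$ for $n\ge3$.*

*Proof.* The span of $X$, normed by the gauge of $X$, is an infinite-dimensional Banach space. By the Dvoretzky–Rogers theorem [4], it contains an unconditionally convergent series that is not absolutely convergent. So for each $M>0$ there are vectors $x_1,\dots,x_N$ such that

$$\sum_i\|x_i\|>M,\qquad \sum_is_ix_i\in X\quad\text{for all }s\in[-1,1]^N.$$

Suppose that $J_{\tau,x_0}$ is a mixture. Then so is $s\mapsto J_{\tau,x_0}(\sum_is_ix_i)$ on $[-1,1]^N$. Apply Lemma 2.1 to this mapping, with $z=0$. Taking mean widths, and using that $J$ is continuous, affine and injective, we obtain a probability measure $\nu$ on $D\times X$ with

$$\tau\sum_is_ix_i+(1-\tau)x_0=\int f(s)\,y\,d\nu(f,y).$$

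Each $f\in D$ has the form $f(s)=1+\sum_ic_i(f)s_i$, where $\sum_i|c_i(f)|\le1$. Hence $\tau x_i=\int c_i(f)\,y\,d\nu$, and so $\tau\|x_i\|\le\int|c_i(f)|\,d\nu$. Summing over $i$ gives $\tau M\le1$. Since $M$ is arbitrary, $\tau=0$. ∎

**Example 2.** For $X=[-1,1]^m$ with $m\ge3$, Theorems 4.1 and 6.1 give

$$\tau_n(X)=\begin{cases}1,&n=1,\\ 1/3,&n=2,\\ 1/m,&n\ge3.\end{cases}$$

In particular, $\mathcal B^3$ cannot be replaced by $\mathcal B^2$ in Theorem 5.1. Otherwise the proof of Theorem 6.1 would give $\tau_2([-1,1]^4)\le1/4$.

**Remark 1.** The extremal mappings of Theorem 6.1 occur as constraint mappings. Let $X\subset\mathbb R^m$, with $m\ge3$, have an interior point $c$. For small $\varepsilon>0$, the mapping $K(p,x)=c+\varepsilon J(x)$ has its values in $X$. It is continuous, affine in $x$ and independent of $p$, so it satisfies the constraint hypotheses (ii)–(v) of [9, Theorem 5.1]. Thus the ratio $1/t(X)$ is also optimal within the class of constraints considered there.
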